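\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cond:t}{Condition T}
\newtheorem*{cond:b}{Condition B}
\newcommand{\E}{\mathbb E\,}

\title{Truth-telling Reservations without a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a truthful two period reservation mechanism that knows
nothing about its users and yet, in a large market, earns almost as
much as a monopolist who knows the population and offers the best
randomized contracts. Supply is unlimited, and each risk-neutral
user privately knows his value and his probability of need. On every
population the fraction of revenue lost is $O(N^{-1/3}\log N)$,
where $N$ is the monopolist's revenue divided by the largest
expected value of one user. No truthful mechanism improves the
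exponent. If users learn their values only in the second period, and
these values have a bounded coefficient of variation given need, the
loss still vanishes, and its best possible rate is $1/\log N$ up to
a factor $(\log\log N)^2$. Without that bound, or with three
periods, no truthful mechanism guarantees any constant fraction of
the monopolist's revenue, however large the market.
\end{abstract}

\pagebreak
\section{Introduction}

Computing capacity, hotel rooms and airline seats are often sold
before the customer knows whether he will need them. A provider can
then offer a menu of options, each with a premium paid now and a
price paid on use. Customers who are likely to come prefer a high
premium and a low price, so their choices reveal their likelihoods
and also let the provider discriminate among them. Courty and Li
\cite{courty-00} called this sequential screening. The best menu
depends on the population of customers, and it may involve lotteries
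\cite{li-25}. But a provider who needs reservations to forecast
demand is unlikely to know that population.

Wu, Zhang and Huberman \cite{wu-05} proposed a family of
truth-telling options with quadratic prices, and suggested that a
reservation mechanism can be truthful and robust while earning about
as much as a monopolist who knows the distribution of preferences.
Their evidence was a comparison on several uniform distributions. In
it the options were tuned to each distribution, and the monopolist
was limited to an advance price and a spot price. This leaves open
whether a single mechanism, told nothing in advance, can match an
informed monopolist on all populations, especially if he may use any
contract he likes.

For a good sold at one price the answer is known. The random
sampling auction of Goldberg et al.\ \cite{goldberg-06} splits the
bidders in two, and offers each half the best price for the other.
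Balcan et al.\ \cite{balcan-08} showed that the same method competes
with any class of offers once the market is large relative to the
complexity of the class. When the class consists of all mechanisms,
complexity is usually controlled by rounding bounded values
\cite{dughmi-14}, often together with independence across items
\cite{gonczarowski-18}. For bursty resources neither is available,
since a very large value may come with a very small probability of
need. Closest to our problem are the auctions for ordered bidders of
\cite{leonardi-12, bhattacharya-13}. They earn a constant fraction
of the revenue of the best monotone prices, when the order of the
bidders is public. Work on robust refunds \cite{hinnosaar-20,
sanguanmoo-27} addresses another question, in which the seller knows
the distribution of values but not how the buyer learns.

This paper shows that, with two periods and unlimited supply, the
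value of knowing the population vanishes in a large market. Size is
measured by the ratio $N$ of the monopolist's revenue to the largest
expected value of one user. For users who know their values, our
bounds depend on nothing else. In particular they do not depend on
the number of users, on the ranges of values and probabilities, or
on how the two are correlated. The mechanism is random sampling with
a small discount on all prices, a device that we take from
\cite{balcan-08}. What is new is the analysis, which bounds the
complexity of all reservation mechanisms at once, and the lower
bounds.

We begin with users who know their values but not their needs. The
sampling mechanism loses a fraction $O(N^{-1/3}\log N)$ of the
monopolist's revenue, and every truthful mechanism loses order
$N^{-1/3}$ on some populations.

Next we let the values themselves be uncertain, with no ordering or
regularity of the types. If the coefficient of variation of each
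value, given need, is bounded, the loss still vanishes, although it
can only do so logarithmically.

Last we show where robustness ends. If that bound is dropped, or if
we pass to the three period information structure of \cite{wu-05},
no truthful mechanism secures a constant fraction of the
monopolist's revenue.

\section{The Two Period Model}

There are $n$ risk-neutral users and a provider with unlimited
supply and no marginal cost. In period 2 user $i$ needs one unit
with probability $p_i\in(0,1]$. The unit is then worth $V_i>0$ to
him, where $V_i$ is a random variable with finitely many values.
Otherwise it is worth nothing. In period 1 he knows only his
\emph{type}, which consists of $p_i$ and the distribution of $V_i$.
In period 2 he privately learns his need and value, which are
independent across users. His expected value is
\begin{equation}
\theta_i=p_i\,\E V_i .
\end{equation}
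We say that he \emph{knows his value} if $V_i$ is constant. This is
the case studied in \cite{wu-05}. A \emph{population} $S$ is an
arbitrary list of types.

A mechanism collects reports in each period, and then decides on
deliveries and payments. It may randomize, and may use everybody's
reports in dealing with each user. We call it \emph{truthful} if the
following hold on every population when the other users are honest.

\begin{cond:t}
A user maximizes his expected utility by being honest in all
periods.
\end{cond:t}
\begin{cond:b}
An honest user's expected utility in period 1 is nonnegative.
\end{cond:b}

\subsection{The informed monopolist}

A \emph{contract} consists of a premium $a\ge0$ and a finite list of
\emph{options} $(x,b)$, with $x\in[0,1]$ and $b\ge0$, that includes
$(0,0)$. The holder pays $a$ in period 1. In period 2 he picks an
option, pays $b$, and receives the unit with probability $x$. A
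\emph{menu} is a finite set of contracts that includes the null
contract, which has no premium and only the option $(0,0)$. Users
choose so as to maximize expected utility, and break ties toward the
larger payment.

Let $R(M,S)$ be the expected revenue of the menu $M$ from the
population $S$, and let
\begin{equation}
R^*(S)=\max_M R(M,S).
\end{equation}
One contract per user and one option per possible value are enough,
so this is a linear program and the maximum is attained. When users
know their values, it maximizes $\sum_i(a_i+b_ip_i)$ subject to
\begin{equation}
x_i\theta_i-a_i-b_ip_i\ \ge\ \max\{0,\ x_j\theta_i-a_j-b_jp_i\}
\quad\text{for all } i,j .
\end{equation}
This is the analogue for reservations of the envy-free benchmark of
\cite{hartline-11}. It is the revenue of a monopolist who knows the
list of types, though not who is who, and deals with each user
separately. Restricting him to menus costs him nothing.

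\begin{lemma}\label{lm:menus}
Consider any two period procedure, possibly randomized and with
payments in both directions, that is run separately with each user
and that a user may refuse in period 1. If users play optimally, it
earns at most $R^*(S)$.
\end{lemma}
\begin{proof}
For each state $z$ that user $i$ can reach in period 2, let $x_{iz}$
and $f_{iz}$ be his probability of delivery and his expected total
payment. Any user can copy the period 1 play of $i$, and then
continue as $i$ would in a state of his choice. So nobody gains by
deviating if we give $i$ the contract with premium
$a_i=\min_z f_{iz}$ and options $(x_{iz},f_{iz}-a_i)$. One of these
options is free, so adding $(0,0)$ changes nothing. If
$\alpha=\min_i a_i$ is negative, every user has utility at least
$-\alpha$, and we can raise all premiums by $-\alpha$ without losing
anyone. We obtain a menu that earns at least as much as the
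procedure.
\end{proof}

It follows that if the types are drawn independently from a common
distribution, no mechanism with voluntary participation earns more
than $\E R^*$ in equilibrium. Indeed, each user then faces a
procedure whose coins include the types of the others, and the most
profitable of these $n$ procedures could be run with everybody.

\begin{example}
(Rare but valuable needs) For $j=1,\dots,m$ there are $2^j$ users
with probability $4^{-j}$ and known value $2^j$.
\end{example}

Here $\theta=\sqrt p$. The options whose expected costs $a+bp$ are
tangent to $\sqrt p$ collect all the value, so $R^*=m$. An advance
price alone earns at most 2, and so does a spot price alone. Hence
the two together earn at most 4. The quadratic options of
\cite{wu-05} have an expected cost between $C_1p$ and $2C_1p$ for
some $C_1$, so they also earn at most 4. The benchmark $R^*$ can
thus be far above both of the schemes compared there.

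No mechanism can learn much about a user who dominates the market.
We therefore measure the \emph{size} of a nonempty population by
\begin{equation}
N(S)=\frac{R^*(S)}{\max_{i\in S}\theta_i}.
\end{equation}
A \emph{flat price}, that is, a premium for the option $(1,0)$, is
accepted by every user whose $\theta_i$ is at least the premium.
Since also $R^*\le\sum\theta_i$, we have $1\le N\le n$.

\subsection{The sampling game}

Write $\lambda M$ for the menu $M$ with every premium and option
price multiplied by $\lambda$. The provider fixes a discount
schedule $d:[1,\infty)\to(0,\frac12]$ and announces the following
game.

\begin{enumerate}
\item (Period 1) Each user reports a type.

\item (Period 1) The provider places each user in group $A$ or group
$B$ by an independent fair coin.

\item (Period 1) From the reports in $A$ alone he computes an
optimal menu $M_A$ and the discount $\delta_A=d(N(A))$. He does the
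same for $B$. An empty group yields only the null contract.

\item (Period 1) Each user in $B$ gets the contract of
$(1-\delta_A)M_A$ that is best for his reported type, and pays its
premium. Users in $A$ are served likewise from $(1-\delta_B)M_B$.

\item (Period 2) Each user exercises one option of his contract.
\end{enumerate}

A user has no influence on the menu that he faces, and honesty gets
him the best it contains. The game is therefore truthful, and
honesty is optimal whatever the groups and the other reports may be.

\subsection{Revenue}

Throughout, $C$ denotes an absolute constant that may change from
line to line. Let
\begin{equation}
d_1(N)=\min\left\{\frac12,\ \frac{3+\ln N}{N^{1/3}}\right\}.
\end{equation}

\begin{theorem}\label{th:upper}
On every population of users who know their values, the sampling
game with $d=d_1$ has expected revenue at least
\begin{equation}
\left(1-C\,\frac{3+\ln N}{N^{1/3}}\right)R^* .
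\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lm:guarantee} in the Appendix to each of the two
groups.
\end{proof}

The danger is that $M_A$ fits the accidents of $A$. It may have a
separate contract for every user, and payments need not be monotone
in $p$. However, a payment is the slope of a convex function of
$1/\theta$, and that function is monotone in $p$. A discount
$\delta$ lets us replace slopes by chords on a grid of about
$1/\delta$ points. We show that the sums of these chords over $A$
and over $B$ differ by about $R^*/\sqrt{\delta N}$, simultaneously
for all menus. The discount costs $\delta R^*$, and the two losses
balance near $\delta=N^{-1/3}$.

\medskip
\noindent\underline{Remarks:}

1. A provider who dislikes lotteries can optimize in step 3 over
ordinary options, with $x\in\{0,1\}$. The proof then gives the same
guarantee, with $R^*$ and $N$ defined by the best menu of ordinary
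options.

2. For users who know their values, honesty can be made strictly
optimal at an arbitrarily small cost. With a small probability,
serve the users instead from the quadratic options of \cite{wu-05},
scaled by a factor with positive density on $(0,\infty)$. A false
$p$ hurts when the factor is small. A true $p$ with a false value
leads to the wrong purchase decision for an interval of factors.

3. The proof uses $p$ only as a parameter in which utility is
monotone. Theorem \ref{th:upper} therefore also holds when $p$ is
replaced by a private delivery deadline, as in the FedEx problem
\cite{fiat-16}. The loss does not depend on the number of deadlines,
although optimal menus can grow exponentially with it
\cite{saxena-18}.

\subsection{The cost of not knowing the population}

All our lower bounds use the equal revenue distribution, as is usual
for prior-free auctions \cite{goldberg-06}. An
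\emph{$H$-multiplier} is a random $r\in[1,H]$ with $P(r\ge y)=1/y$
for $1\le y\le H$. Its mean is $1+\ln H$. The next lemma is a case
of Myerson's theorem \cite{myerson-81}, and it holds for any number
of periods.

\begin{lemma}\label{lm:ceiling}
Take users with expected values $\theta_i^0$, and multiply all the
values of user $i$ by $r_i$, where the $r_i$ are independent
$H$-multipliers. Then every truthful mechanism has expected revenue
at most $\sum_i\theta_i^0$.
\end{lemma}
\begin{proof}
Fix the other users. A user with multiplier $r$ can imitate one with
multiplier $r'$ in all periods. His utility is then
$r\theta^0X(r')-T(r')$, where $X\in[0,1]$ and $T$ is the expected
payment. By Condition T, the function
$u(s)=\theta^0X(1/s)-sT(1/s)$ is convex on $[1/H,1]$ with
subgradient $-T(1/s)$. By Condition B, $u(1)\ge0$. The variable
$1/r$ has density 1 on $(1/H,1)$ and an atom of size $1/H$ at $1/H$.
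Hence
\begin{equation}
\E T=u(1/H)-u(1)+T(H)/H\le\theta^0X(H)\le\theta^0 .
\end{equation}
\end{proof}

\begin{theorem}\label{th:lower}
For every truthful mechanism there are populations of users who know
their values, with $N$ arbitrarily large, on which its expected
revenue is at most $\left(1-\frac1{130}N^{-1/3}\right)R^*$.
\end{theorem}
\begin{proof}
Let $n$ be a cube. By Lemma \ref{lm:ceiling}, and Lemma
\ref{lm:hard-known} in the Appendix, there is a population with all
$\theta_i\in[1,3]$ on which the mechanism falls short of $R^*$ by at
least $n^{2/3}/30$. Here $n\le R^*\le3n$ and $N\ge n/3$. So the
fraction lost is at least $n^{-1/3}/90\ge N^{-1/3}/130$.
\end{proof}

\section{Uncertain Values}

A user may be unsure not only whether he will run a job but also how
much it will matter. We now allow each $V_i$ to have its own
distribution. This is sequential screening with arbitrary finitely
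supported types.

\subsection{Bounded dispersion}

Call $\xi_i=V_i/\E V_i$ the \emph{shape} of user $i$, and
$\E\xi_i^2$ his \emph{dispersion}. The dispersion is one plus the
squared coefficient of variation. Since it is computed given need, a
bound on it still allows demand to be arbitrarily bursty. Let
\begin{equation}
d_2(N)=\min\left\{\frac12,\ \frac{(\ln\ell)^2}{\ell}\right\},
\qquad \ell=8+\ln N .
\end{equation}

\begin{theorem}\label{th:uncertain}
On every population whose dispersions are at most $\kappa$, the
sampling game with $d=d_2$ has expected revenue at least
\begin{equation}
\left(1-C\sqrt\kappa\,d_2(N)\right)R^* .
\end{equation}
Conversely, there is a constant $c>0$ such that for every truthful
mechanism there are populations with dispersions at most $2$, and
with $N$ arbitrarily large, on which its expected revenue is at most
$(1-c/\ln N)R^*$.
\end{theorem}
\begin{proof}
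The first part follows from Lemma \ref{lm:guarantee}. For the
second, let $n=2^k$. Lemma \ref{lm:hard-uncertain}, together with
Lemma \ref{lm:ceiling} applied for fixed base types, gives a
population with all $\theta_i\in[1,18]$ on which the shortfall is at
least $n/(28000k)-6$. Since $R^*\le18n$ and $N\ge n/18$, the claim
follows for large $k$.
\end{proof}

Note that the provider does not have to know $\kappa$.

\subsection{Unbounded dispersion}

Without a bound on dispersion the monopolist can write for every
user a contract that appeals to nobody else. He can then charge
personal prices, about which the other reports say nothing. The same
idea underlies the sampling lower bound for many items in
\cite{dughmi-14}. Here a single unit is enough.

\begin{theorem}\label{th:dispersed}
For every truthful two period mechanism there are populations, with
each $V_i$ taking two values and with $N$ arbitrarily large, on
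which its expected revenue is at most $12R^*/\ln N$.
\end{theorem}
\begin{proof}
Let $H=\sqrt n$ and $L=9H$, and put $y_i=L^i$ and $z_i=L^{2n+1-i}$.
Let the $r_i$ be independent $H$-multipliers. User $i$ has value
$r_iy_i$ with probability $1/(2y_i)$, value $r_iz_i$ with
probability $1/(2z_i)$, and otherwise no need. Thus $\theta_i=r_i$,
and each of the two values contributes half of it.

Contract $i$ has premium $r_i/6$ and options $(0,0)$,
$(\frac12,y_i/18)$ and $(1,(y_i+z_i)/18)$. Its period 2 surplus at
the value $V$ is
\begin{equation}
\tfrac12(V-y_i/9)^++\tfrac12(V-z_i/9)^+ .
\end{equation}
For user $i$ this has mean at least
$\frac89(\frac14+\frac12)r_i=\frac23r_i$, so his utility is at least
$r_i/2$. A user $j<i$ gets no surplus at his low value, because
$Hy_j\le y_i/9$. For a user $j>i$ the second term vanishes, because
$Hz_j\le z_i/9$. In both cases $j$ gets less than $r_j/2$ from
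contract $i$. So everyone takes his own contract, and
$R^*\ge\sum r_i/6$.

By Lemma \ref{lm:ceiling} the mechanism earns at most $n$ on
average, while $\sum r_i$ has mean $n(1+\ln H)$. On some population
it therefore earns at most $\sum r_i/(1+\ln H)\le12R^*/\ln n$. The
flat price 1 shows that $R^*\ge n$, so $\sqrt n\le N\le n$.
\end{proof}

\section{Multi Period Reservations}

We return to users who know their values, and give them one more
period in which to learn about their needs. In the information
structure of \cite{wu-05}, a user enters one of two states in period
2, the first with probability $p_1$. He then needs the unit in
period 3 with probability $p_{21}$ or $p_{22}$, according to the
state. His overall probability is $p=p_1p_{21}+(1-p_1)p_{22}$, and
$\theta=pv$, where $v$ is his value. Let $R^*$ now be the supremum
of the revenue over three period procedures that are run separately
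with each user, as in Lemma \ref{lm:menus}, and define $N$ as
before.

\begin{theorem}\label{th:three}
For every truthful three period mechanism there are populations of
users who know their values, with $N$ arbitrarily large, on which
its expected revenue is at most $2R^*/\ln N$.
\end{theorem}
\begin{proof}
Let $H=\sqrt n$ and $L=3H$, and let the $r_i$ be independent
$H$-multipliers. User $i$ has
\begin{equation}
p_1=L^{i-n},\qquad p_{21}=L^{-2i},\qquad p_{22}=0,\qquad
v=r_iL^{n+i},
\end{equation}
so that $\theta_i=r_i$. Contract $i$ is free in period 1. It costs
$r_iL^{n-i}/2$ to confirm in period 2, and if confirmed it costs
$r_iL^{n+i}/2$ to use in period 3.

Suppose that user $j$ takes contract $i$, confirms it in the first
state only, and uses it when needed. His expected payment is
\begin{equation}
\frac{r_i}2\left(L^{j-i}+L^{i-j}\right).
\end{equation}
This equals $\theta_j$ if $j=i$, and exceeds $H$ otherwise. Any
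other pure strategy either costs at least as much or never delivers
a needed unit. So it is optimal for each user to take and use his
own contract, and $R^*=\sum r_i$. We conclude as in the last
paragraph of the proof of Theorem \ref{th:dispersed}.
\end{proof}

With two periods, users of the same shape are ordered by $p$, and a
user with a smaller $p$ can follow the plan of one with a larger $p$
at no greater cost. With three periods one user can be more likely
to confirm, and another more likely to come. Neither can then
cheaply imitate the other.

\section{Conclusion}

We asked whether a truth-telling reservation mechanism can earn the
revenue of an informed monopolist without sharing his information.
Table \ref{tb:summary} collects the answers for risk-neutral users
and unlimited supply.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
users & achieved & unavoidable\\
\hline
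two periods, known values & $O(N^{-1/3}\log N)$ &
$\Omega(N^{-1/3})$\\
two periods, bounded dispersion & $O((\log\log N)^2/\log N)$ &
$\Omega(1/\log N)$\\
two periods, any dispersion & & $1-O(1/\log N)$\\
three periods, known values & & $1-O(1/\log N)$\\
\hline
\end{tabular}
\caption{\label{tb:summary}Worst-case fraction of $R^*$ that is lost
in a market of size $N$.}
\end{table}

In the basic two period model, the reports that the provider already
collects in order to plan are enough to price almost optimally. Once
users learn in stages, a monopolist who knows the population can
have an unbounded advantage.

It remains open whether the logarithm in Theorem \ref{th:upper} can
be removed, and whether the same rate can be reached when capacity
is limited.

\section*{Appendix}

Fix a menu $M$, a probability $p$ and a shape $\xi$. A \emph{plan}
is a contract together with a choice of option $(x(\xi),b(\xi))$ for
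each value of $\xi$. Without a need the user takes a free option.
Put $X=\E[\xi x(\xi)]\in[0,1]$ and $y=a+p\,\E b(\xi)\ge0$. For $s>0$
let
\begin{equation}
\sigma_{p,\xi}(s)=\max_{\text{plans}}\,(X-sy),
\end{equation}
and let $t_{p,\xi}(s)$ be the largest $y$ among the maximizers.

Let $\Phi_\xi(c)=\E(\xi-c)^+$. We call two shapes
\emph{$(\eta,\omega)$-close} if
\begin{equation}\label{eq:close}
\Phi_\xi(c)\le\Phi_{\xi'}((1-\eta)c)+\omega\quad\text{for all }c\ge0,
\end{equation}
and the same holds with $\xi$ and $\xi'$ exchanged. Users who know
their values all have the shape $\xi=1$. For Theorem \ref{th:upper}
one can therefore skip Lemma \ref{lm:shapes} and take
$\eta=\omega=0$ in Lemmas \ref{lm:transfer} and \ref{lm:guarantee}.

\begin{lemma}\label{lm:slopes}
(Payments are slopes)
\begin{enumerate}
\item[(i)] Under $\lambda M$, a user with expected value $\theta$
pays $\lambda t(\lambda/\theta)$.
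\item[(ii)] $\sigma$ takes values in $[0,1]$, is convex in $s$, and
is nonincreasing in $s$ and in $p$. Moreover $t(s)\le1/s$, and for
$s<s'$,
\begin{equation}\label{eq:chord}
(s'-s)\,t(s')\le\sigma(s)-\sigma(s')\le(s'-s)\,t(s).
\end{equation}
In particular $t$ is nonincreasing in $s$.
\item[(iii)] If $\xi$ and $\xi'$ are $(\eta,\omega)$-close, then
$\sigma_{p,\xi}(s)\le\sigma_{p,\xi'}((1-\eta)s)+\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $\lambda M$ a plan has utility $\theta X-\lambda y$, which
gives (i). The null plan shows that $\sigma\ge0$, and hence that
$st(s)\le1$. Eq.~(\ref{eq:chord}) comes from using at each point the
plan that is optimal at the other. The rest of (ii) is immediate
from the definition.

For (iii), fix a contract. On $w\ge0$ the function
$\max_{(x,b)}(wx-pb)$ is convex and piecewise linear, vanishes at 0,
and has slopes in $[0,1]$. So it equals $\sum_l\mu_l(w-c_l)^+$ for
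some $c_l,\mu_l\ge0$ with $\sum_l\mu_l\le1$. The best value of
$X-sy$ under this contract is thus $\sum_l\mu_l\Phi_\xi(sc_l)-sa$.
Now apply Eq.~(\ref{eq:close}) and $a\ge0$.
\end{proof}

The next lemma is the main estimate. Its last step is Dudley's
chaining method (see \cite{boucheron-13}), which has also been used
to learn mechanisms for bilateral trade \cite{digregorio-25}. We
need the standard fact that for a finite $F\subset\mathbb R^m$ and
independent fair signs $\epsilon_i$,
\begin{equation}\label{eq:massart}
\E\max_{f\in F}\sum_i\epsilon_if_i\le
\max_{f\in F}\|f\|_2\,\sqrt{2\ln|F|}.
\end{equation}

\begin{lemma}\label{lm:count}
(Slopes of ordered convex functions) Fix
$k_1,\dots,k_m\in\{1,\dots,K\}$. Consider all families
$U_1\ge\dots\ge U_m$ of convex functions from $\{0,\dots,K\}$ to
$[0,K]$ whose decrements $G_i(k)=U_i(k-1)-U_i(k)$ lie in $[0,1]$.
Then, with the supremum taken over these families,
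\begin{equation}
\E\sup\sum_{i=1}^m\epsilon_iG_i(k_i)\le C\sqrt{mK}\,\ln^{3/2}(2m).
\end{equation}
\end{lemma}
\begin{proof}
By convexity $G_i(k)$ is nonincreasing in $k$. For $q\in[0,1]$
define
\begin{equation}
W_i(q)=\min_{0\le k\le K}\,(U_i(k)+qk)
=U_i(0)-\sum_{k=1}^K(G_i(k)-q)^+ .
\end{equation}
By the first expression, $W_i(q)$ lies in $[0,K]$ and is
nonincreasing in $i$. Let $\gamma=2^{-l}$ with $l\ge1$. By the
second expression,
\begin{equation}\label{eq:detect}
W_i(q+\gamma)-W_i(q)\
\begin{cases}
\ \ge\gamma k&\text{if }G_i(k)\ge q+\gamma,\\
\ \le\gamma(k-1)&\text{if }G_i(k)\le q.
\end{cases}
\end{equation}

The \emph{record} of a family lists $W_i(q)$, rounded down to a
multiple of $\gamma/2$, for all $i$ and all
$q\in\{0,\gamma,\dots,1\}$. For each $q$ this is a monotone sequence
in $i$, so it is determined by how many terms reach each of the
$2K/\gamma$ positive levels. There are at most $2/\gamma$ values of
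$q$, and hence at most $(m+1)^{4K/\gamma^2}$ records.

For two families with the same record, the left sides of
Eq.~(\ref{eq:detect}) differ by less than $\gamma$. So no multiple
$q$ of $\gamma$ has $G_i(k)\ge q+\gamma$ in one family and
$G_i(k)\le q$ in the other. Their decrements therefore differ by at
most $2\gamma$.

Choose one family for each record. Every vector $g=(G_i(k_i))_i$ is
then within $2^{1-l}$, in each coordinate, of a vector $g^l$ from a
fixed set of size at most $(m+1)^{4^{l+1}K}$. Put $g^0=0$ and
$L=\lceil\log_2(2m)\rceil$, and write
\begin{equation}
g=(g-g^L)+\sum_{l=1}^L(g^l-g^{l-1}).
\end{equation}
The first term contributes at most $m2^{1-L}\le1$ to the signed sum.
The $l$th difference has norm at most $6\cdot2^{-l}\sqrt m$, and
takes at most $(m+1)^{2\cdot4^{l+1}K}$ values. By
Eq.~(\ref{eq:massart}) its largest contribution has mean at most
$24\sqrt{mK\ln(m+1)}$. Summing over $l$ finishes the proof.
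\end{proof}

\begin{lemma}\label{lm:shapes}
Let $0<\rho<1$ and $0<\tau\le\frac12$. The shapes of dispersion at
most $\kappa$ can be divided into at most
$\exp(C_0\ln^2(1/\tau)/\rho)$ classes, with $C_0$ absolute, so that
any two shapes in a class are $(\rho^2,3\sqrt{\kappa\tau})$-close.
\end{lemma}
\begin{proof}
Let $Q$ be the nonincreasing rearrangement of $\xi$ on $(0,1)$, and
let $\Lambda(q)=\int_0^qQ\in[0,1]$. Then
$\Phi_\xi(c)=\max_q(\Lambda(q)-cq)$, and the maximum is attained at
$q=P(\xi>c)$.

Take the grid $\tau,\tau(1+\rho),\tau(1+\rho)^2,\dots$ up to its
first point that is at least $1/\tau$. It has
$O(\ln(1/\tau)/\rho)$ points. For each grid point $w$, mark the two
probabilities $\min(w,1)$ and $P(\xi>w)$. Put two shapes in the same
class if their lists of pairs $(q,\Lambda(q))$, for marked $q$,
agree after rounding down to multiples of $\tau^2$. The number of
classes is as stated.

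Let $\xi,\xi'$ be in one class, let $c\ge0$, and let $q=P(\xi>c)$.
If $q\le\tau$, then $\Phi_\xi(c)\le\sqrt{\kappa\tau}$ by the
Cauchy--Schwarz inequality. Otherwise $c<1/\tau$ by Markov's
inequality. Let $c'$ be the least grid point with $c'\ge c$, and let
$q'$ be the greatest with $q'\le q$. The probability
$\hat q=\max\{q',P(\xi>c')\}$ is marked, and
\begin{equation}
c'-c\le\rho c+\tau,\qquad 0\le q-\hat q\le\rho\hat q,\qquad
Q\le c'\text{ on }(\hat q,q).
\end{equation}
Therefore
\begin{equation}
\Phi_\xi(c)\le\Lambda(\hat q)-c\hat q+(c'-c)(q-\hat q)
\le\Lambda(\hat q)-(1-\rho^2)c\hat q+\tau .
\end{equation}
Replacing $(\hat q,\Lambda(\hat q))$ by the corresponding pair of
$\xi'$ changes the right side by at most $(1+c)\tau^2\le2\tau$. So
$\Phi_\xi(c)\le\Phi_{\xi'}((1-\rho^2)c)+3\tau$, which suffices since
$\kappa\ge1$.
\end{proof}

\begin{lemma}\label{lm:transfer}
(From one group to the other) Let $S$ be a population with
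$R^*(S)\le R$ and all $\theta_i\le h\le R$. For $j\ge0$ let
\begin{equation}
N_j=2^jR/h,\qquad S_j=\{i:2^{-j-1}h<\theta_i\le2^{-j}h\}.
\end{equation}
Let $0<\delta\le\frac12$ and $0\le\eta\le\delta/50$. Suppose that
$S_j$ is divided into at most $J_j$ classes, within which any two
shapes are $(\eta,\omega_j)$-close. Split $S$ into $A$ and $B$ by
fair coins, and let
\begin{equation}
Z=\sup_{M,\ 0<\lambda\le1-\delta}
\left[\left(1-\frac{50\eta}\delta\right)R(M,A)
-\frac{R(\lambda M,B)}\lambda\right].
\end{equation}
Then $Z\ge0$ and
\begin{equation}\label{eq:transfer}
\E Z\le CR\sum_{j\ge0}\left[\sqrt{\frac{J_j}{\delta N_j}}\,
\ln^{3/2}(4N_j)+\frac{\omega_j}\delta\right].
\end{equation}
\end{lemma}
\begin{proof}
The menu with only the null contract gives $Z\ge0$. The flat price
$2^{-j-1}h$ shows that $|S_j|\le2N_j$. Put
$K=\lceil6/\delta\rceil\le7/\delta$ and $\beta=3\eta K$, so that
$\beta\le21\eta/\delta<\frac12$.

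Fix $j$ and write $z=2^j/h$. A user $i\in S_j$ has
$s_i=1/\theta_i\in[z,2z)$. Let
\begin{equation}
\Delta=2z/K,\qquad \nu=3\eta z=\beta\Delta/2,\qquad
u_k=z/2+k\Delta\quad(0\le k\le K).
\end{equation}
Let $k_i$ be the largest $k$ with $u_k\le s_i$. Then $k_i\ge1$ and
\begin{equation}\label{eq:cell}
u_{k_i-1}-\nu\ge s_i-3\Delta\ge(1-\delta)s_i .
\end{equation}

Choose one shape $\bar\xi$ from each class. Given $M$, write
$\sigma_i,t_i$ for the functions of user $i$, and
$\bar\sigma_i=\sigma_{p_i,\bar\xi}$ with $\bar\xi$ from his class.
For $z/2\le u\le5z/2$, both $(1-\eta)u$ and $u/(1-\eta)$ are within
$\nu$ of $u$. So Lemma \ref{lm:slopes}(iii) gives
\begin{equation}
\sigma_i(u+\nu)-\omega_j\le\bar\sigma_i(u)\le
\sigma_i(u-\nu)+\omega_j .
\end{equation}
Let $D_i=(\bar\sigma_i(u_{k_i-1})-\bar\sigma_i(u_{k_i}))/\Delta$.
Apply Eq.~(\ref{eq:chord}) to $\sigma_i$ on the interval
$[u_{k_i-1},u_{k_i}]$, first shortened and then lengthened by $\nu$
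at each end. With Eq.~(\ref{eq:cell}) this gives, for all
$0<\lambda\le1-\delta$,
\begin{equation}
(1-\beta)\,t_i(s_i)-\frac{2\omega_j}\Delta\ \le\ D_i\ \le\
(1+\beta)\,t_i(\lambda s_i)+\frac{2\omega_j}\Delta .
\end{equation}

Use the left inequality on $A$ and the right one on $B$. The terms
$2\omega_j/\Delta$ add up over $S_j$ to at most $2RK\omega_j$. With
$\epsilon_i=1$ on $A$ and $\epsilon_i=-1$ on $B$, Lemma
\ref{lm:slopes}(i) yields
\begin{equation}
(1-\beta)R(M,A)-(1+\beta)\frac{R(\lambda M,B)}\lambda
\le\sup_M\sum_i\epsilon_iD_i+2RK\sum_j\omega_j .
\end{equation}
The right side is nonnegative, and
$(1-\beta)/(1+\beta)\ge1-50\eta/\delta$. So the right side is also
an upper bound on $Z$.

It remains to bound the supremum, which we do class by class. Order
the $m$ users of a class in $S_j$ by increasing $p_i$, and let
$U_i(k)=K\bar\sigma_i(u_k)/4$. By Lemma \ref{lm:slopes}(ii) these
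functions are convex, nonincreasing in $i$, and take values in
$[0,K]$. Their decrements are between 0 and $(K/4)\Delta/u_0=1$.
Also $D_i=2G_i(k_i)/z$, and neither the order nor the $k_i$ depend
on $M$. By Lemma \ref{lm:count} the class contributes at most
$Cz^{-1}\sqrt{mK}\ln^{3/2}(2m)$ in expectation. The numbers
$\sqrt m$ add up over the classes of $S_j$ to at most
$\sqrt{2J_jN_j}$, and $1/z=R/N_j$. This proves
Eq.~(\ref{eq:transfer}).
\end{proof}

\begin{lemma}\label{lm:guarantee}
Suppose either that $d=d_1$, all users know their values and
$\kappa=1$, or that $d=d_2$ and all dispersions are at most
$\kappa$. Then the expected revenue from group $B$ is at least
$\left(\frac12-C\sqrt\kappa\,d(N)\right)R^*$.
\end{lemma}
\begin{proof}
For both schedules $d(1)=\frac12$, $d(N)$ is nonincreasing, and
$Nd(N)$ is nondecreasing. We may assume that $N$ exceeds a large
absolute constant, since otherwise the claim is trivial for large
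$C$. Write $R=R^*(S)$.

We first evaluate Lemma \ref{lm:transfer} for any part of $S$ and
any bound $h$ on its $\theta_i$ such that $N_0=R/h\ge N$. Take
$\delta=d(N_0)$, which is below $\frac12$. We claim that the classes
can be chosen so that
\begin{equation}\label{eq:evaluated}
\eta/\delta\le C\delta,\qquad \E Z\le C\sqrt\kappa\,\delta R .
\end{equation}

With known values take $J_j=1$ and $\eta=\omega_j=0$. The sum in
Eq.~(\ref{eq:transfer}) is at most
$C(\delta N_0)^{-1/2}(3+\ln N_0)^{3/2}=C\delta$.

In the other case let $\ell_j=8+\ln N_j$, so that
$\delta\ge(\ln\ell_j)^2/\ell_j$ for all $j$. Apply Lemma
\ref{lm:shapes} to $S_j$ with $\rho=72C_0\delta$ and
$\tau=\ell_j^{-6}$. Since $N$ is large, $\eta=\rho^2\le\delta/50$.
We get
\begin{equation}
J_j\le e^{\ell_j/2}=e^4\sqrt{N_j},\qquad
\omega_j=3\sqrt\kappa\,\ell_j^{-3}.
\end{equation}
The first terms in Eq.~(\ref{eq:transfer}) add up to at most
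$C\delta^{-1/2}N_0^{-1/4}\ell_0^{3/2}\le C\delta$. The second terms
add up to at most $C\sqrt\kappa/(\delta\ell_0^2)\le
C\sqrt\kappa\,\delta$. This proves Eq.~(\ref{eq:evaluated}).

Now number the users by decreasing $\theta$, and condition on the
event that $i$ is the first user in $A$. The users of
$S'=\{i+1,\dots,n\}$ are still split by fair coins. Apply the above
to $S'$ with $h=\theta_i$. Payments are nonnegative, so
$R^*(A)\le R$ and $N(A)=R^*(A)/h\le N_0$. By the monotonicity
properties of $d$,
\begin{equation}
\delta_A\ge\delta,\qquad
\delta_AR^*(A)=hN(A)\,d(N(A))\le\delta R,\qquad h\le2\delta R .
\end{equation}
Also $R^*(A)-h\le R(M_A,A\cap S')\le R^*(A)$. The definition of $Z$,
with $M=M_A$ and $\lambda=1-\delta_A$, now gives
\begin{align}
R(\lambda M_A,B)&\ge\lambda\left[\left(1-\frac{50\eta}\delta\right)
R(M_A,A\cap S')-Z\right]\nonumber\\
&\ge R^*(A)-h-\delta_AR^*(A)-\frac{50\eta}\delta R-Z .
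\end{align}
Since $\delta\le d(N)$, Eq.~(\ref{eq:evaluated}) shows that the
revenue from $B$ falls short of $R^*(A)$ by at most
$C\sqrt\kappa\,d(N)R$ in conditional expectation. If $A$ is empty
then $R^*(A)=0$ and there is no shortfall. Finally, offering the
optimal menu for $S$ to $A$ shows that $\E R^*(A)\ge R/2$.
\end{proof}

\begin{lemma}\label{lm:hard-known}
Let $n=K^3$. There are fixed probabilities of need such that, if the
users know their values and the $\theta_i$ are independent
$3$-multipliers, then $\E R^*\ge n+K^2/30$.
\end{lemma}
\begin{proof}
Write $\theta_i=1/\max(s_i,\frac13)$, where the $s_i$ are
independent and uniform on $[0,1]$. Divide the users into $D=K^2$
teams of $K$. Team $j$ has probability $\rho^j$, where $\rho$ is
chosen below.

Define the convex differentiable function
\begin{equation}
\phi(s)=
\begin{cases}
1-2s,&0\le s\le\frac13,\\
3(\frac23-s)^2,&\frac13\le s\le\frac23,\\
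0,&\frac23\le s\le1,
\end{cases}
\end{equation}
and let $\phi_j(s)=(1-\alpha_j)\phi(s)+\alpha_j(1-s)$ with
$\alpha_j=j/(2D)$. Cut $[\frac13,\frac23]$ into $K$ equal cells. Let
$\psi_j$ be the linear interpolant of $\phi_j$ whose knots are 0, 1,
the ends of the cells, and the $s_i$ of team $j$.

The function $\psi_j$ is convex and at least $\phi_j$. It equals
$\phi_j$ outside $[\frac13,\frac23]$. Inside, it exceeds $\phi_j$ by
at most $\frac68(3K)^{-2}=1/(12K^2)$, because $\phi_j''\le6$. On the
other hand $\phi_{j+1}-\phi_j=(1-s-\phi)/(2D)$ is nonnegative, and
is at least $1/(6K^2)$ on $[\frac13,\frac23]$. Hence
\begin{equation}\label{eq:ordered}
0\le\psi_1\le\psi_2\le\dots\le\psi_D .
\end{equation}

Each linear piece $x-ys$ of $\psi_j$ has $x\in[0,1]$ and
$y\ge\alpha_1$. Fix a small $\eta>0$. For each piece, put in the
menu a contract with premium $(1-\eta)^{j+1}y$ and the option
$(x,\ \eta(1-\eta)^jy/\rho^j)$. A user of team $j'$ who exercises it
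when in need expects to pay
\begin{equation}
(1-\eta)^jy\left(1-\eta+\eta\rho^{j'-j}\right).
\end{equation}
This equals $(1-\eta)^{j'}y$ if $j=j'$, and is at least that much if
$j<j'$. If $j>j'$ it exceeds 3, once
$\rho<\eta(1-\eta)^D\alpha_1/3$. So the contracts of a team
$j\le j'$ give him at most $\theta\psi_j((1-\eta)^{j'}/\theta)$,
with equality for $j=j'$, and those of later teams give him no
positive utility. By Eq.~(\ref{eq:ordered}) a contract of his own
team is optimal. By convexity user $i$ of team $j$ then pays at
least $(1-\eta)^Dy_i$, where $-y_i$ is the left slope of $\psi_j$ at
$1/\theta_i$.

If $s_i\notin[\frac13,\frac23]$ then $y_i=-\phi_j'(s_i)$. If
$s_i\in(\frac13,\frac23)$ then
\begin{equation}
y_i=-\phi_j'(s_i)+3(1-\alpha_j)\Delta_i
\ge-\phi_j'(s_i)+\tfrac32\Delta_i ,
\end{equation}
where $\Delta_i$ is the distance from $s_i$ to the previous knot.
With probability $\frac16$, $s_i$ is in the right half of a cell.
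Given this, with probability at least $\frac56$ no teammate lies
within $1/(6K)$ to its left, and then $\Delta_i\ge1/(6K)$. Since
$-\phi_j'(s_i)$ has mean $\phi_j(0)-\phi_j(1)=1$,
\begin{equation}
\E y_i\ge1+\frac32\cdot\frac16\cdot\frac56\cdot\frac1{6K}
=1+\frac5{144K}.
\end{equation}
As $5/144>1/30$, the lemma follows for small enough $\eta$. Neither
$\eta$ nor $\rho$ depends on the $s_i$.
\end{proof}

\begin{lemma}\label{lm:hard-uncertain}
Let $n=2^k$. There are random base types, with dispersions at most
$2$ and expected values $\theta_i^0\in[1,2]$, such that after
multiplication by independent $9$-multipliers,
\begin{equation}
\E R^*\ge\sum_i\E\theta_i^0+\frac n{28000k}-6 .
\end{equation}
\end{lemma}
\begin{proof}
For $l=1,\dots,k$ let $\zeta_{il}$ be uniform on
$[1+\frac{l-1}k,\ 1+\frac{l-1}k+\frac1{2k}]$, all independently.
User $i$ has $p_i=1$, and his value is equally likely to be any of
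the $r_i\zeta_{il}$, where $r_i$ is his multiplier. Since
$\zeta_{il}\in[1,2]$, his dispersion is at most 2.

To each point $z\in[2,9]$ assign the option with $x=(z-2)/7$ and
price $b(z)=(z^2-4)/14$. At the value $V$ its surplus is
\begin{equation}
\frac{(V-2)^2-(V-z)^2}{14}.
\end{equation}
A contract without a premium is thus a set of points that contains
2. The holder exercises the point nearest to $V$, and a user picks
the contract with the least mean squared distance from his values.

Let $\langle V\rangle$ be the point of $[2,9]$ nearest to $V$. For
fixed $\zeta\in[1,2]$,
\begin{equation}\label{eq:base}
\E b(\langle r\zeta\rangle)=\frac17\int_2^9zP(r\zeta\ge z)\,dz=\zeta .
\end{equation}
Let $\gamma=1/(1000k)$, and call user $i$ \emph{central} if
$r_i\in[3,4]$, which has probability $\frac1{12}$. Besides the point
2, contract $i$ contains the points $r_i\zeta_{il}+\gamma$ if $i$ is
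central, and the points $\langle r_i\zeta_{il}\rangle$ otherwise.

A user who is not central can do no better than his own contract,
and pays $b(\langle V\rangle)$. A central user has $V\in[3,8]$.
Under his own contract he exercises $V+\gamma$, has mean squared
distance $\gamma^2$, and pays at least $b(V)+3\gamma/7$.

Now fix a central user $i$, and condition on everything but the
$\zeta_{il}$. His $l$th value is uniform on a subinterval of $[3,8]$
of length between $3/(2k)$ and $2/k$. The points of another contract
that lie in $(2,9)$ are at least $1/(2k)$ apart, so at most five of
its points are within $2\gamma$ of that interval. The $l$th value is
thus within $2\gamma$ of the contract with probability at most
$20\gamma\cdot2k/3<1/64$. By independence, this happens for at least
half of his values with probability at most $2^k64^{-k/2}=4^{-k}$.
Otherwise the mean squared distance exceeds $\gamma^2$.

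So a central user takes his own contract except with probability
$n4^{-k}=1/n$. When he does not, we lose at most $b(9)<6$. By
Eq.~(\ref{eq:base}), the expected payment of user $i$ is at least
$\E\theta_i^0+\gamma/28-6/n$. Summing over $i$ gives the lemma.
\end{proof}

\end{document}
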